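# The Iteration Complexity of Strongly and Quasi-Strongly Sub-Feasible Methods for Regular Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strongly sub-feasible method keeps every satisfied constraint satisfied. A quasi-strongly sub-feasible method only keeps the number of satisfied constraints from decreasing. We determine when this relaxation reduces the worst-case number of iterations needed to reach a feasible point. The problems have $h\ge1$ constraints that bound smooth convex residuals by a tolerance $\sigma$, together with affine inequalities and $p$ affine equalities, and every subsystem satisfies an error bound. Derivatives are available at iterates only, and the dimension is unrestricted. Let $R$ bound the initial distance to the common zeros of the residuals, let $K=R^2/\sigma$, and let the starting point violate $v_0$ constraints. Fix the numbers of constraints and a sufficiently large error bound constant. Then the optimal strongly sub-feasible complexity is $\Theta(K^{1/3})$, unless $h=1$ and all constraints are initially violated. The quasi-strongly sub-feasible complexity is $O(\log K)$ if $h\le\min\{v_0,p+1\}$, and $\Theta(K^{1/3})$ otherwise. The lower bounds hold for randomized methods. In particular, the two classes are exponentially separated already for two inequality constraints.

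*Mathematics subject classification:* 90C30, 90C25, 90C60, 65K05.

*Key words:* Method of strongly sub-feasible directions, Method of quasi-strongly sub-feasible directions, Iteration complexity, Lower bounds, Error bound.

## 1. Introduction

Constrained minimax problems often come without a feasible starting point. We consider

$$
\min\ F(x)\quad \text{s.t.}\quad f_j(x)\le 0,\ j\in J_N\cup J_I,\qquad f_j(x)=0,\ j\in J_E, \tag{1.1}
$$

where $F$ is a maximum of finitely many smooth functions on $\mathbb R^n$. The constraints in $J_N=\{1,\dots,h\}$, $h\ge1$, are nonlinear, and the others are affine. Put $J=J_N\cup J_I\cup J_E$, $m=|J|$ and $p=|J_E|$. Let $J^-(x)$ be the set of constraints that hold at $x$, let $v(x)=m-|J^-(x)|$, and assume $v_0:=v(x^0)\ge1$.

Phase I–Phase II methods [2] accept such starting points, and the subject remains active [9]. The methods of strongly sub-feasible directions of Jian and his collaborators [3–5] impose the *strong rule*

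$$
J^-(x^k)\subseteq J^-(x^{k+1}). \tag{1.2}
$$

Jian, Chen and Guo [6] introduced quasi-strongly sub-feasible methods, which impose only the *count rule*

$$
|J^-(x^k)|\le |J^-(x^{k+1})|. \tag{1.3}
$$

The count rule was built into an SQP method in [7], a QP-free method in [8], and a method for constrained minimax problems by Jian, Ma and Zhang [1]. The case made for it in [1] rests on larger steps and on numerical experience. We know of no theorem that separates the two classes of methods.

This paper gives such a theorem and locates the exact boundary of the advantage. The two rules agree once an iterate is feasible, so we count iterations until feasibility. We work with smooth convex tolerance constraints that satisfy an error bound (Assumption 2.1), and with methods that obtain derivatives only at their iterates (Definition 2.1). For fixed $m$, a fixed error bound constant $\kappa\ge70m$ and unrestricted dimension, the worst-case counts in terms of $K=R^2/\sigma$ are as follows.

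| Case | No rule | Count rule | Strong rule |
|---|---|---|---|
| $h=1$ and $v_0=m$ | $O(\log K)$ | $O(\log K)$ | $O(\log K)$ |
| any other case with $h\le\min\{v_0,p+1\}$ | $O(\log K)$ | $O(\log K)$ | $\Theta(K^{1/3})$ |
| $h>\min\{v_0,p+1\}$ | $O(\log K)$ | $\Theta(K^{1/3})$ | $\Theta(K^{1/3})$ |

The main features are these:

- The exponential gap occurs for two convex inequalities that satisfy the linear independence assumption of [1] at every point.
- With inequality constraints only, the count rule has logarithmic complexity exactly when $h=1$. For $h\ge2$ it has the same order as the strong rule, whatever the value of $v_0$.
- A new accelerated strongly sub-feasible method attains the optimal order $K^{1/3}$.

Several tools are borrowed. The regularity assumption is the linear regularity used for projection methods [10]. We use the gradient mapping for maxima [11, Section 2.3], its linear convergence under quadratic growth [12], and an accelerated scheme of the kind analyzed in [13]. Our treatment of blocked steps resembles the hyperplane projection of [14]. The lower bound uses Nemirovski's shifted chain [15] and random rotations as in [19].

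The closest complexity result is that of Carmon et al. [16]. They show that about $(R/r)^{2/3}$ calls of an oracle that minimizes over balls of radius $r$ are necessary and sufficient for convex minimization; see [17, 18] for applications to minimax problems. Our exponent corresponds to $r=\sqrt\sigma$. Here, however, every method has the same ordinary oracle, and the hard problems can be solved in $O(\log K)$ iterations. The difficulty comes entirely from the acceptance rule.

Section 2 presents the model and two algorithms, and Section 3 bounds their iteration counts. Section 4 proves the lower bounds and the classification. Section 5 concludes.

## 2. Description of Algorithms

Fix $\sigma>0$. For $j\in J_N$, put $r_j=f_j+\sigma$ and $C_j=\{x:r_j(x)=0\}$. For an affine constraint, let $C_j$ be its solution set and put $r_j=\frac12\operatorname{dist}^2(\cdot,C_j)$. For $S\subseteq J$ define

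$$
C_S=\bigcap_{j\in S}C_j,\qquad r_S=\max_{j\in S}r_j,\qquad 
\hat r_S(w;y)=\max_{j\in S}\{r_j(y)+\nabla r_j(y)^T(w-y)\},
$$

with $r_\emptyset=\hat r_\emptyset=0$. Let $P_S$ be the polyhedron defined by the affine constraints in $S$. Write $P=P_J$ and $Z=C_J$, and let $\Pi$ denote Euclidean projection.

**Assumption 2.1.** (i) For $j\in J_N$, the function $r_j$ is convex and nonnegative, with a 1-Lipschitz gradient.

(ii) $Z\neq\emptyset$, $\operatorname{dist}(x^0,Z)\le R$, and there is $\kappa\ge1$ such that

$$
\operatorname{dist}^2(x,C_S)\le 2\kappa\, r_S(x)\qquad\text{for all }x\in\mathbb R^n,\ S\subseteq J. \tag{2.1}
$$

(iii) The normals of the equalities are linearly independent, and some solution of the equalities satisfies all affine inequalities strictly.

We assume $K:=R^2/\sigma>2$, since otherwise $\Pi_P(x^0)$ is feasible.

**Remark 2.1.** A nonlinear constraint reads $r_j(x)\le\sigma$. Thus $\sigma$ is both a tolerance and a Slater margin. Examples are $r_j=\frac12\operatorname{dist}^2(\cdot,C_j)$ for linearly regular convex sets, and $r_j(x)=\frac12\|(A_jx-c_j)_+\|^2$ with $\|A_j\|\le1$. In the second example, if $Z\ne\emptyset$, Hoffman's bound gives (2.1) with $\kappa$ independent of $\sigma$.

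**Definition 2.1.** A *method* knows $\sigma,R,\kappa$ and the affine constraints, and it may be randomized. At each iterate $x^k$ it receives the values and gradients of all constraints. Between iterates it may evaluate all constraint values at up to $M$ *trial points*, which need not obey any rule. All its iterates lie within distance $D$ of $x^0$. The finite numbers $M$ and $D$ may depend on all parameters except the dimension $n$. Other computation is free.

This is how line search methods such as [1] obtain information. The restriction on derivatives is essential. Without it, one could solve the problem at trial points and then jump to the answer.

**Lemma 2.1.** *Suppose that Assumption 2.1 holds. Then*

(i) *$\|\nabla r_j\|^2\le2r_j$, the function $\sqrt{2r_j}$ is 1-Lipschitz, and $r_j\le\frac12\operatorname{dist}^2(\cdot,C_j)$;*

(ii) *$\hat r_S(w;y)\le r_S(w)\le \hat r_S(w;y)+\frac12\|w-y\|^2$;*

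(iii) *for each $y\in P_S$ there is $w\in P_S$ with $r_S(w)+\|w-y\|^2\le(1-\frac1{8\kappa})r_S(y)$.*

*Proof.* Every $r_j$ is convex and nonnegative with a 1-Lipschitz gradient. This gives (ii). It also gives $0\le r_j(x-\nabla r_j(x))\le r_j(x)-\frac12\|\nabla r_j(x)\|^2$, from which (i) follows.

For (iii), take $w=y+\alpha(\Pi_{C_S}(y)-y)$ with $\alpha=1/(4\kappa)$. Convexity and (2.1) bound the left-hand side by $(1-\alpha+2\kappa\alpha^2)r_S(y)$. $\square$

The first algorithm holds the number of violated constraints at exactly $h$ until its last step. When some nonlinear constraints happen to hold, it compensates by violating equalities slightly.

**Algorithm 2.1 (count rule).** *Parameter:* $\eta=\sqrt{\sigma/(128\kappa)}$ if $h\ge2$, and $\eta=0$ if $h=1$.

**Step 0 (Initialization).** Set $y^1=\Pi_P(x^0)$ and $k=1$.

**Step 1 (Trial point).** Draw $\tilde y$ uniformly from $\{y\in P:\|y-y^k\|\le\eta\}$ and evaluate the constraints there. If $\tilde y$ is feasible, set $x^k=\tilde y$ and stop.

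**Step 2 (Adjusting the count).** Let $c=v(\tilde y)$. If $c=h$, set $x^k=\tilde y$. Otherwise select $h-c$ equalities, and find $d$ with $\nabla f_j^Td=1$ for these and $\nabla f_j^Td=0$ for the other equalities. Set $x^k=\tilde y+td$, where $t>0$ is so small that the affine inequalities hold and

$$
t\|d\|<\min\Big\{\eta,\ \min_{j\in J_N}\big|\sqrt{2r_j(\tilde y)}-\sqrt{2\sigma}\big|\Big\}.
$$

**Step 3 (Updating).** Compute $y^{k+1}=\arg\min_{w\in P}\{\hat r_{J_N}(w;x^k)+\frac12\|w-x^k\|^2\}$. Increase $k$ by one and return to Step 1.

**Lemma 2.2.** *Suppose that Assumption 2.1 holds and $h\le\min\{v_0,p+1\}$. Then, with probability one, Algorithm 2.1 is well defined and obeys* (1.3).

*Proof.* Since $\tilde y\in P$ is infeasible in Step 2, we have $1\le c\le h$. For $h=1$ this gives $c=h$ and $v(x^k)=1\le v_0$.

Let $h\ge2$. By Assumption 2.1(iii), $P$ has nonempty interior in the solution set $\mathcal E$ of the equalities, and $\tilde y$ almost surely satisfies the affine inequalities strictly. Each $r_j$ vanishes somewhere on $\mathcal E$. Hence $\{r_j=\sigma\}\cap\mathcal E$ lies in the relative boundary of a convex set and is null in $\mathcal E$. So, almost surely, $r_j(\tilde y)\neq\sigma$ for all $j\in J_N$.

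Since $h-c\le p$, suitable $d$ and $t$ exist. By Lemma 2.1(i), the same nonlinear constraints hold at $x^k$ and at $\tilde y$. Thus $v(x^k)=h\le v_0$ until the last iterate, which is feasible. $\square$

The second algorithm must stay in the region defined by the satisfied constraints, which may be as thin as $\sqrt\sigma$. Given a working set $S\ne J$ and $\tau\in(0,1)$, put

$$
r=r_{S\cap J_N},\qquad g=r_{J\setminus S},\qquad \Psi=r+\tau^2g.
$$

Let $\hat r,\hat g$ be the corresponding linearized maxima, and let $\hat\Psi=\hat r+\tau^2\hat g$. Define

$$
G(y)=\arg\min_{w\in P_S}\{\hat\Psi(w;y)+\|w-y\|^2\}.
$$

By Lemma 2.1(ii),

$$
\hat\Psi(w;y)\le\Psi(w)\le\hat\Psi(w;y)+\|w-y\|^2. \tag{2.2}
$$

Below, $y$ always denotes the current iterate, while $\bar x$ and $z$ are auxiliary points. A *stage* is the part of the run between two visits to Step 1.

**Algorithm 2.2 (strong rule).** *Parameter:* $\gamma=1/(4m\sqrt\kappa)$.

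**Step 0 (Initialization).** Set $y=x^0$ and $\rho=R$.

**Step 1 (New stage).** If $\rho^2\le2\sigma$, take $\Pi_P(y)$ as the next iterate and stop. Otherwise set $\Lambda=(\rho^2/\sigma)^{1/3}$, $\tau=\gamma/\Lambda$ and $z=y$.

**Step 2 (Working set).** Set $S=J^-(y)$, and stop if $S=J$. Otherwise set $z:=\Pi_{P_S}(z)$ and $\bar x:=G(y)$.

**Step 3 (Progress test).** If $\Psi(\bar x)\le\tau^2\rho^2/(8\kappa)$, take $\bar x$ as the next iterate $y$, halve $\rho$, and go to Step 1.

**Step 4 (Line search).** Put $y^\circ=(1-\tau)\bar x+\tau z$. If $r(y^\circ)\le\sigma$, the next iterate is $y=y^\circ$. Otherwise the step is *blocked*: find by bisection the next iterate $y\in[\bar x,y^\circ]$ with

$$
\Big(1-\frac1{32\kappa}\Big)\sigma\le r(y)\le\sigma .
$$

If $J^-(y)\neq S$, go to Step 2.

**Step 5 (Updating).** If the step was not blocked, set

$$
\bar x:=G(y),\qquad z:=\arg\min_{w\in P_S}\{\hat\Psi(w;y)+\tau\|w-z\|^2\}.
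$$

If it was blocked, keep $\bar x$ and replace $z$ by its projection onto $\{w\in P_S:\hat r(w;y)\le0\}$. Go to Step 3.

## 3. Convergence Analysis

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $h\le\min\{v_0,p+1\}$. With probability one, Algorithm 2.1 obeys* (1.3) *and reaches a feasible point within $2+16\kappa\ln K$ iterations. If $h=1$ and $v_0=m$, it also obeys* (1.2).

*Proof.* On $P$ we have $r_J=r_{J_N}$. Since $Z\subseteq P$, we have $\operatorname{dist}(y^1,Z)\le R$, and so $r_J(y^1)\le R^2/2$.

Suppose that iteration $k$ does not stop. Then $r_J(\tilde y)>\sigma$, and Lemma 2.1(i) gives $r_J(y^k)\ge\sigma/2$. Take $w$ from Lemma 2.1(iii) with $S=J$ and $y=y^k$. Since $\|x^k-y^k\|\le2\eta$, Step 3 and Lemma 2.1(ii) give

$$
r_J(y^{k+1})\le r_J(w)+\tfrac12\|w-x^k\|^2\le\Big(1-\frac1{8\kappa}\Big)r_J(y^k)+4\eta^2\le\Big(1-\frac1{16\kappa}\Big)r_J(y^k). \tag{3.1}
$$

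Hence an iteration $k$ that does not stop satisfies $k-1\le16\kappa\ln K$. The count rule follows from Lemma 2.2. If $h=1$, all iterates after $x^0$ lie in $P$, which proves the last claim. $\square$

If no rule is imposed, take $x^k=y^k$ throughout. Then (3.1) gives the same bound for all $h$, $p$ and $v_0$.

We turn to Algorithm 2.2. Fix a stage whose first iterate is within distance $\rho$ of a point $u\in Z$. Note that $\Lambda>1$, $\tau^2\rho^2=\gamma^2\sigma\Lambda$ and $\tau^3\rho^2=\gamma^3\sigma$.

**Lemma 3.1.** *Let $S=J^-(y)\ne J$ and $\tau^2g(y)\le2m\sigma\Lambda$. Then*

$$
\Psi(G(y))\le\Psi(y),\qquad r(G(y))\le\Big(1-\frac1{16\kappa}\Big)\sigma .
$$

*Proof.* The first inequality follows from (2.2) and $y\in P_S$. Write $x^+=G(y)$ and take $w$ from Lemma 2.1(iii), noting that $r=r_S$ on $P_S$. Strong convexity gives

$$
\hat\Psi(x^+;y)+\|x^+-y\|^2+\|w-x^+\|^2\le\hat\Psi(w;y)+\|w-y\|^2 .
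$$

The function $\hat g(\cdot\,;y)$ is $\sqrt{2g(y)}$-Lipschitz. Therefore

$$
\begin{aligned}
r(x^+)&\le r(w)+\|w-y\|^2+\tau^2\sqrt{2g(y)}\,\|w-x^+\|-\|w-x^+\|^2\\
&\le\Big(1-\frac1{8\kappa}\Big)\sigma+\frac{\tau^4g(y)}2 .
\end{aligned}
$$

The last term is at most $m\gamma^2\sigma/\Lambda\le\sigma/(16\kappa)$. $\square$

Progress within the stage is measured by

$$
E=\Psi(\bar x)+\tau^2\|z-u\|^2 .
$$

**Lemma 3.2.** *Whenever Step 3 is reached in this stage,*

$$
\bar x,z\in P_S,\qquad r(\bar x)\le\Big(1-\frac1{16\kappa}\Big)\sigma,\qquad E\le2m\sigma\Lambda. \tag{3.2}
$$

*The first execution of Step 2 gives $E\le2\sigma\Lambda$, and each later one raises $E$ by at most $2\sigma$. Each execution of Step 5 lowers $E$ by at least $\sigma/(2048m^3\kappa^{5/2})$.*

*Proof.* We use induction. At the first execution of Step 2 we have $z=y$ and $g(y)\le\rho^2/2$. Lemma 3.1 applies and gives $E\le\sigma+\frac32\tau^2\rho^2\le2\sigma\Lambda$.

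Suppose that (3.2) holds and the stage continues. The bisection in Step 4 is well defined by (3.2). The new iterate is $y=\bar x+s(z-\bar x)$ with $0<s\le\tau$. It lies in $P_S$ and has $r(y)\le\sigma$, so $S\subseteq J^-(y)$. By convexity and $g(z)\le\frac12\|z-u\|^2$,

$$
\tau^2g(y)\le\tau^2g(\bar x)+\frac\tau2\,\tau^2\|z-u\|^2\le E. \tag{3.3}
$$

Enlarging $S$ can only decrease $g$. So Lemma 3.1 applies at $y$ whenever $G(y)$ is computed. There are three cases.

*Case A: the working set grows.* Projecting $z$ does not increase $\|z-u\|$. By Lemma 3.1 and (3.3), the new value of $E$ is at most

$$
\sigma+\tau^2g(y)+\tau^2\|z-u\|^2\le\sigma+(1+\tau/2)E\le E+\sigma+m\gamma\sigma\le E+2\sigma .
$$

*Case B: Step 5 follows an unblocked step.* Let $\bar x^+,z^+$ be the new points, and put $w=(1-\tau)\bar x+\tau z^+\in P_S$. Then $w-y=\tau(z^+-z)$. By (2.2), the definition of $G$, and strong convexity of the subproblem for $z^+$,

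$$
\begin{aligned}
\Psi(\bar x^+)&\le\hat\Psi(w;y)+\tau^2\|z^+-z\|^2\\
&\le(1-\tau)\Psi(\bar x)+\tau\big[\hat\Psi(z^+;y)+\tau\|z^+-z\|^2\big]\\
&\le(1-\tau)\Psi(\bar x)+\tau\hat\Psi(u;y)+\tau^2\|z-u\|^2-\tau^2\|z^+-u\|^2 .
\end{aligned}
$$

Since $\hat\Psi(u;y)\le\Psi(u)=0$, the value of $E$ falls by at least $\tau\Psi(\bar x)$. The test in Step 3 failed, so this exceeds

$$
\frac{\tau^3\rho^2}{8\kappa}=\frac{\sigma}{512m^3\kappa^{5/2}} .
$$

*Case C: Step 5 follows a blocked step.* Choose $j\in S\cap J_N$ with $r_j(y)=r(y)$. By convexity and (3.2),

$$
\nabla r_j(y)^T(y-\bar x)\ge r_j(y)-r_j(\bar x)\ge\frac{\sigma}{32\kappa}.
$$

Since $z-y=\frac{1-s}s(y-\bar x)$ and $r_j(y)\ge\sigma/(32\kappa)$, it follows that

$$
r_j(y)+\nabla r_j(y)^T(z-y)\ge\frac{\sigma}{32\kappa s}\ge\frac{\sigma}{32\kappa\tau}.
$$

The same affine function is nonpositive at $z^+$, and $\|\nabla r_j(y)\|^2\le2\sigma$. Hence

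$$
\|z^+-z\|^2\ge\frac{\sigma}{2048\kappa^2\tau^2}.
$$

The set onto which $z$ is projected contains $u$. So $E$ falls by at least $\tau^2\|z^+-z\|^2\ge\sigma/(2048\kappa^2)$.

Case A occurs at most $m-1$ times without stopping the algorithm. Thus $E\le2\sigma\Lambda+2(m-1)\sigma\le2m\sigma\Lambda$ throughout. The other parts of (3.2) follow from the construction and Lemma 3.1. $\square$

**Theorem 3.2.** *Suppose that Assumption 2.1 holds. Algorithm 2.2 obeys* (1.2) *and reaches a feasible point within $O(m^4\kappa^{5/2}K^{1/3})$ iterations, with an absolute implied constant.*

*Proof.* By (3.2), the iterates chosen in Steps 3 and 4 satisfy every constraint in $S$. If the test in Step 3 succeeds, then (2.1) gives

$$
\operatorname{dist}^2(\bar x,Z)\le2\kappa\max\{r(\bar x),g(\bar x)\}\le2\kappa\Psi(\bar x)/\tau^2\le\rho^2/4 .
$$

So every stage starts within distance $\rho$ of $Z$, as assumed above. When $\rho^2\le2\sigma$, the point $\Pi_P(y)$ is within $\sqrt{2\sigma}$ of $Z$, and it is feasible by Lemma 2.1(i). This proves (1.2).

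Since $E\ge0$, Lemma 3.2 allows at most $4096m^4\kappa^{5/2}\Lambda$ executions of Step 5 in a stage. The stage has at most $m+1$ further iterations. The values of $\Lambda$ start at $K^{1/3}$, exceed 1, and decrease by the factor $4^{-1/3}$. Summing over the stages gives the bound. $\square$

**Remark 3.1.** Both algorithms are methods in the sense of Definition 2.1. The proofs bound the number of iterations, the residuals at the iterates, and $\|z-u\|$ independently of $n$. By Lemma 2.1(i), the gradients and the step lengths are then bounded in the same way. So is the number of bisection steps, because $\sqrt{2r}$ is 1-Lipschitz.

## 4. Lower Bounds

A chain of hidden directions reveals only one link per iteration as long as some nonlinear constraint holds. In front of the chain we place a gate, which forces a method to visit a point with few violated constraints. After that visit, the acceptance rule prevents it from violating all the nonlinear constraints at once.

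**Theorem 4.1.** *Let $\kappa\ge70m$, and suppose that*

$$
T:=\big\lfloor (K/(7040m))^{1/3}\big\rfloor\ge1 .
$$

*Consider a method that, on the problems satisfying Assumption 2.1 with the given $h,p,m,v_0$, either*

(a) *obeys* (1.2), *where $h\ge2$ or $v_0<m$; or*

(b) *obeys* (1.3), *where $h>\min\{v_0,p+1\}$.*

*Then there is such a problem on which, with probability at least $9/10$, none of $x^0,\dots,x^{T-1}$ is feasible. This remains true if the method receives the germs of all constraint functions at its iterates.*

*Proof.* **Step A. The problems.** Put $x^0=0$, $b=R/\sqrt{11m}$ and $\delta=\sqrt{10\sigma}$. The choice of $T$ gives

$$
8\delta T^{3/2}\le b. \tag{4.1}
$$

Fix orthonormal vectors $e_0$ and $e_j$, $j\in J_E$. In their orthogonal complement, draw a uniformly random orthonormal family of *hidden vectors* $u_0$ and $u_{ji}$, where $j\in J_N$ and $1\le i\le T$. We say that $u_0$ has level 0 and $u_{ji}$ has level $i$. Write

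$$
t=e_0^Tx,\qquad s=u_0^Tx,\qquad w_{ji}=u_{ji}^Tx .
$$

Choose a set $V$ of $v_0$ constraints and an index $j_0\in V$. If $h\ge2$, require $j_0=1$. If $h=1$, then $v_0<m$, and we let $V$ consist of affine constraints. Set $b_{j_0}=3b$, $b_j=b$ for the other $j\in V$, and $b_j=0$ for $j\notin V$.

The affine inequalities are $b_j-t\le0$. The equalities are $e_j^Tx=b_j$, except that we use $t=3b$ if $j_0$ is an equality. The nonlinear constraints are $r_j\le\sigma$, where

$$
r_j(x)=\frac1{10}\bigg[\mathbf 1_{\{j\in V\}}(b_j-t)_+^2+\mathbf 1_{\{j=1\}}(t-2b-s)_+^2+\sum_{i=1}^T\Big(\frac s{\sqrt T}-4i\delta-w_{ji}\Big)_+^2\bigg]. \tag{4.2}
$$

We call the second term the *gate* and the terms of the sum the *links*. Since $b>\delta$, the constraints violated at $x^0$ are exactly those in $V$.

If a nonlinear constraint holds, every positive part in it is at most $\delta$. Hence every feasible point has $t\ge3b-\delta$ and

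$$
s\ge b-2\delta>b/2. \tag{4.3}
$$

**Step B. Verification of Assumption 2.1.** The Gram matrices of the normals in the three groups of terms in (4.2) have norms at most 1, 2 and 2. So $\nabla r_j$ is 1-Lipschitz, and part (i) holds. Part (iii) holds with $t=3b$.

The set $Z$ contains the point with $t=3b$, $s=b$, $w_{ji}=b/\sqrt T$ and the required values of $e_j^Tx$. Its squared norm is at most $(10+m)b^2\le R^2$.

For (2.1), put $\epsilon^2=2r_S(x)$. We move $x$ into $C_S$ in four steps.

1. Change $t$ by at most $\sqrt5\epsilon$ to meet all conditions in $S$ that involve $t$ alone.
2. Change each coordinate $e_j^Tx$, $j\in S\cap J_E$, by at most $\epsilon$.
3. If $1\in S$, raise $s$ by at most $2\sqrt5\epsilon$ to make the gate vanish.
4. For $j\in S\cap J_N$, raise the vector $(w_{ji})_i$ by at most $3\sqrt5\epsilon$ in norm to make the links vanish.

The squared displacement is at most $(25+p+45h)\epsilon^2\le70m\epsilon^2$, which proves (2.1).

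**Step C. A simulated run.** Run the method up to $x^{T-1}$ with the following answers. Trial points receive their true values. Let $k_*$ be the first index with $t(x^k)>3b/2$, or $k_*=\infty$ if there is none.

- At $x^k$ with $k<k_*$, answer with the gate and all links deleted from (4.2).
- At $x^{k_*+i}$ with $i\ge0$, answer with the links of level greater than $i$ deleted.

Halt the simulation if the method exceeds its bounds $M$ or $D$. Let $\mathcal G$ be the event that

$$
|u^Tx^k|\le\delta\quad\text{for every simulated iterate }x^k\text{ and every hidden }u\text{ of level}\ \ge\max\{0,k-k_*\}. \tag{4.4}
$$

We claim that $\Pr(\mathcal G)\ge9/10$ when $n$ is large.

Fix $i\in\{0,\dots,T\}$. Condition on the random seed of the method and on the hidden vectors of level less than $i$. Follow the simulation until $x^{k_*+i}$ has been chosen, or until it ends. During this period the remaining hidden vectors affect the answers only through their inner products with at most $q=T(M+1)$ adaptively chosen points, iterates included. Reveal these inner products as the points are chosen.

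Let $U$ be the span of the known vectors and the points chosen so far. An orthogonal map that fixes $U$ pointwise does not change the history. So the conditional law of the remaining hidden vectors is invariant under such maps. If the next point adds a unit vector $e\perp U$ to this span, each remaining hidden vector $u$ therefore satisfies

$$
\mathbb E[(u^Te)^2\mid\text{history}]\le\frac1{n-\dim U}.
$$

Initially $u\perp U$, and always $\dim U\le n_0:=p+2+hT+q$. At the end of the period we thus have $\mathbb E\|\Pi_Uu\|^2\le q/(n-n_0)$. Every iterate of the period satisfies $|u^Tx^k|\le D\|\Pi_Uu\|$. Markov's inequality and a union bound over $i$ and $u$ give

$$
1-\Pr(\mathcal G)\le\frac{(T+1)(hT+1)D^2q}{\delta^2(n-n_0)} .
$$

This proves the claim.

**Step D. On $\mathcal G$ the simulation is the true run.** We show by induction on $k\le T-1$ that $x^k$ is infeasible and that its simulated answer is correct. If the earlier answers are correct, then $x^k$ is the true iterate, and it obeys the rule.

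Let $k\le k_*$. By (4.4), $|s|\le\delta$ and $|w_{ji}|\le\delta$ at $x^k$. Every link has argument at most $-2\delta$. If $k<k_*$, the argument of the gate is at most $\delta-b/2<0$. So the deleted terms vanish near $x^k$, and the answer is correct. The point is infeasible by (4.3).

Next we check that *some nonlinear constraint holds at every iterate after $x^{k_*}$.*

- If $h=1$, we are in case (a). The nonlinear constraint holds at $x^0$, hence always.
- If $h\ge2$, then $t>3b/2$ and all links vanish at $x^{k_*}$. So all affine inequalities and the constraints $2,\dots,h$ hold there, and $v(x^{k_*})\le p+1$. In case (a), constraint 2 holds from then on. In case (b), all later iterates have $v\le\min\{v_0,p+1\}<h$.

Now let $k=k_*+i$ with $i\ge1$, and let the nonlinear constraint $j$ hold at $x^k$. Its link of level $i$ has argument at most $\delta$, and $|w_{ji}|\le\delta$ by (4.4). Hence

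$$
s/\sqrt T\le(4i+2)\delta. \tag{4.5}
$$

By (4.4) and (4.5), every link of level greater than $i$, in every constraint, has argument at most $-\delta$. So the answer is again correct. Since $i\le T-1$, inequalities (4.5) and (4.1) give $s<4\delta T^{3/2}\le b/2$. Thus $x^k$ is infeasible by (4.3).

The induction is complete. Averaging over the hidden vectors gives one problem on which the conclusion holds with probability at least $9/10$. $\square$

**Remark 4.1.** Suppose that a method keeps its iterates in $x^0$ plus the span of the affine normals and the constraint gradients it has seen. Then the inner products in (4.4) are zero. For such a method, dimension $hT+p+2$ suffices, and the bounds $M$ and $D$ are not needed.

Fix all parameters except the dimension. Let $N_{\rm str}$ be the least $N$ for which some method obeying (1.2) finds a feasible iterate within $N$ iterations, with probability at least $1/2$, on every problem satisfying Assumption 2.1. Define $N_{\rm cnt}$ in the same way for (1.3).

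**Theorem 4.2.** *Fix $h,p,m,v_0$ and $\kappa\ge70m$. As $K\to\infty$,*

$$
N_{\rm cnt}=\begin{cases}O(\log K),& h\le\min\{v_0,p+1\},\\ \Theta(K^{1/3}),&\text{otherwise},\end{cases}
\qquad
N_{\rm str}=\begin{cases}O(\log K),& h=1\text{ and }v_0=m,\\ \Theta(K^{1/3}),&\text{otherwise}.\end{cases}
$$

*Proof.* The logarithmic bounds follow from Theorem 3.1. Since (1.2) implies (1.3), Theorem 3.2 gives both upper bounds of order $K^{1/3}$. Theorem 4.1 gives the lower bounds. $\square$

The methods in [1] also reduce the violation $\varphi(x)=\max\{0,f_j(x):j\in J\}$ at each infeasible iterate, and their analysis assumes linear independence. The separation survives both requirements.

**Corollary 4.1.** *For each $K\ge14080$ there is a family of problems with one smooth convex and one affine inequality constraint such that:*

(i) *at every $x$, the gradients of the constraints with $f_j(x)\in\{0,\varphi(x)\}$ are linearly independent;*

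(ii) *Algorithm 2.1 is deterministic, obeys* (1.3), *decreases $\varphi$ strictly at every step, and reaches feasibility within $2+2240\ln K$ iterations;*

(iii) *every method obeying* (1.2) *needs at least $\lfloor(K/14080)^{1/3}\rfloor$ iterations on some member of the family, with probability at least $9/10$.*

*Proof.* Use (4.2) with $h=1$, $m=2$, $p=0$, $v_0=1$, $R=1$ and $\kappa=140$, in all sufficiently large dimensions. Then $f_2=3b-t$.

If $f_1(x)\ge0$, then $\nabla f_1(x)$ is a nontrivial combination of $e_0-u_0$ and the vectors $u_0/\sqrt T-u_{1i}$. These vectors and $e_0$ are linearly independent, which proves (i).

We have $x^1=3be_0$, so $\varphi(x^1)<b^2/10<3b=\varphi(x^0)$. The later decrease follows from (3.1), and Theorem 3.1 completes (ii). Part (iii) follows from the proof of Theorem 4.1. $\square$

**Remark 4.2.** One might weaken (1.3) to $v(x^k)\le\min_{i<k}v(x^i)+a$ for a fixed integer $a\ge0$. The threshold then becomes $h\le\min\{v_0,p+1\}+a$. For the upper bound, violate $\max\{0,h-a-c\}$ equalities in Step 2 of Algorithm 2.1, which keeps $v$ between $h-a$ and $h$. For the lower bound, Step D applies because $v\le\min\{v_0,p+1\}+a<h$ after $x^{k_*}$. With inequalities only, the smallest allowance that gives logarithmic complexity is therefore $a=h-1$.

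## 5. Conclusion

For convex tolerance constraints satisfying Assumption 2.1, counting satisfied constraints can be exponentially more efficient than preserving them. In the dimension-free model of Definition 2.1, the count rule permits logarithmic complexity exactly when $h\le\min\{v_0,p+1\}$. In all other cases both rules cost $\Theta(K^{1/3})$ iterations, and Algorithm 2.2 attains this order.

These results concern the search for a feasible point. They do not show that the algorithm of [1] itself attains the logarithmic bound. Both algorithms given here solve auxiliary convex quadratic programs, and Algorithm 2.2 need not decrease $\varphi$ monotonically. It remains open whether the order $K^{1/3}$ can be attained by a monotone QP-free method, and what the classification is in fixed dimension or for nonconvex constraints.

## References

[1] J.B. Jian, G.D. Ma, and Y.F. Zhang, A SSLE-type algorithm of quasi-strongly sub-feasible directions for inequality constrained minimax problems, *J. Comput. Math.*, **41**:1 (2023), 133–152.

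[2] E. Polak, R. Trahan, and D.Q. Mayne, Combined phase I–phase II methods of feasible directions, *Math. Program.*, **17** (1979), 61–73.

[3] J.B. Jian, *Fast algorithms for smooth constrained optimization – theoretical analysis and numerical experiments*, Science Press, Beijing, 2010.

[4] J.B. Jian, H.Y. Zheng, C.M. Tang, and Q.J. Hu, A new superlinearly convergent norm-relaxed method of strongly sub-feasible direction for inequality constrained optimization, *Appl. Math. Comput.*, **182** (2006), 955–976.

[5] J.B. Jian, H.Q. Pan, C.M. Tang, and J.L. Li, A strongly sub-feasible primal-dual quasi interior-point algorithm for nonlinear inequality constrained optimization, *Appl. Math. Comput.*, **266** (2015), 560–578.

[6] J.B. Jian, Y.H. Chen, and C.H. Guo, A strongly convergent method of quasi-strongly sub-feasible directions for constrained optimization, *Pac. J. Optim.*, **7** (2011), 339–351.

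[7] J.B. Jian and Y. Liu, A superlinearly convergent method of quasi-strongly sub-feasible directions with active set identifying for constrained optimization, *Nonlinear Anal. Real World Appl.*, **12**:5 (2011), 2717–2729.

[8] G.D. Ma and J.B. Jian, A QP-free algorithm of quasi-strongly sub-feasible directions for inequality constrained optimization, *J. Ind. Manag. Optim.*, **11**:1 (2015), 307–328.

[9] D. Li and J. Milz, A feasible-direction-type method for nonconvex optimization with infeasible starts, arXiv:2610.38842, 2026.

[10] H.H. Bauschke and J.M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.*, **38**:3 (1996), 367–426.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[12] I. Necoara, Y. Nesterov, and F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, *Math. Program.*, **175** (2019), 69–107.

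[13] P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.

[14] M.V. Solodov and B.F. Svaiter, A new projection method for variational inequality problems, *SIAM J. Control Optim.*, **37**:3 (1999), 765–776.

[15] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity*, **10**:4 (1994), 451–463.

[16] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, and K. Tian, Acceleration with a ball optimization oracle, *Advances in Neural Information Processing Systems*, **33** (2020).

[17] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, arXiv:2105.01778, 2021.

[18] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions, arXiv:2311.10886, 2023.

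[19] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, **29** (2016).
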